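# On the Necessity of the Support Condition in the Splitting Problem for Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

Let $B$ be a uniformly convex body in a Banach space and let $A$ be a closed set. G. E. Ivanov proved that the points of $A+B$ can be split into summands in a uniformly continuous way if, for some $r\in(0,1)$, the set $rA$ satisfies the support condition with respect to $-B$. We prove a converse. If $A+B$ is closed and has a continuous splitting, then $A$ satisfies the support condition after the small components of its complement are filled in. For weakly sequentially closed $A$ no filling is needed, and a continuous splitting exists exactly when every point of $A+B$ has a unique nearest point in $A$ with respect to $B$. For such $A$ and the unit ball of a Hilbert space we find the least possible jump of a splitting. Two infinite dimensional examples show that neither the filling nor the closedness of $A+B$ can be omitted in general.

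*Keywords:* Support condition, splitting problem, intersection operator, positive reach, metric projection

*2020 Mathematics Subject Classification:* 41A65, 52A30, 54C65

## 1. Introduction

The splitting problem of Repovš and Semenov [20] asks whether the points $x$ of a Minkowski sum $A+B$ can be written as $x=a(x)+b(x)$ with continuous functions $a(x)\in A$, $b(x)\in B$. Equivalently, one asks for a continuous selection of $x\mapsto A\cap(x-B)$. Balashov and Repovš showed that this can fail for convex sets [2]. They gave positive answers when $B$ is uniformly convex and $A$ is convex [3] or has a suitable modulus of nonconvexity [4]. Ivanov [16] proved that, for uniformly convex $B$, it suffices that $rA\in\mathcal S(-B)$ for some $r\in(0,1)$. Here $\mathcal S(C)$ is the class of closed sets satisfying the support condition with respect to $C$. For the Euclidean unit ball it consists of the sets of reach at least 1.

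Our aim is to find how far this assumption on $A$ can be relaxed. At first sight there is much room. The point $a(x)$ need not be nearest to $x$, and it need not equal $x$ when $x\in A$. Moreover, only one size of $B$ is involved, so small features of $A$ might seem irrelevant.

We show that for weakly sequentially closed sets, and so for all closed sets in $\mathbb R^n$, a continuous splitting forces $A\in\mathcal S(-B)$. For these sets Ivanov's hypothesis can therefore be weakened only within the borderline case $r=1$, and we determine which borderline sets admit a continuous splitting. In a Hilbert space, with $B$ the unit ball, we prove an exact lower bound for the same class of sets: no splitting has a smaller maximal jump than the metric projection. For arbitrary closed $A$ with $A+B$ closed, the converse holds up to holes in $A$. Such holes do occur in infinite dimensions.

The known characterizations of positive reach and its generalizations by the metric projection, due to Federer [12], Clarke, Stern and Wolenski [9], Poliquin, Rockafellar and Thibault [19], Bernard, Thibault and Zlateva [6] and Ivanov [15], assume good behaviour of nearest points on a whole tube around $A$. Continuous selections of almost nearest points are treated in [1]. The closest results known to us that use a single size of $B$ are those of Goodey [13], Holmsen and Karasev [14, Theorem 6.2] and Bui and Karasev [7, Theorem 6.1]. They concern the boundary or the complement of a convex body in $\mathbb R^n$, and deduce that another convex set is a summand of that body from the acyclicity of intersections with its translates. We assume nothing about the intersections, and the complement of $A$ need not be convex.

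Several ideas are borrowed. The use of fixed point theorems to extend normal segments goes back to Vlasov's work on suns (see [21]). Topological obstructions were turned into bounds on jumps by Klee [17] and by Dubins and Schwarz [10]. The radius of the set of nearest points is the function defining the $\lambda$-medial axis of Chazal and Lieutier [8].

Section 2 contains definitions and the results we quote. The main results are stated in Section 3. The converse theorems are proved in Sections 4 and 5, the lower bound in Section 6, and the examples in Section 7. Section 8 discusses the case $r=1$ and bodies with flat faces.

## 2. The support condition and splittings

Let $E\ne\{0\}$ be a real Banach space. We write $\mathfrak B_R(c)$ for the closed ball with center $c$ and radius $R$, and $\mathfrak B_R=\mathfrak B_R(0)$. Throughout, $A\subset E$ is nonempty and closed, and $B\subset E$ is a bounded closed convex set with nonempty interior. Except in Remark 8.2, $B$ is *uniformly convex*: for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that

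$$z,w\in B,\quad \|z-w\|\ge\varepsilon\quad\Rightarrow\quad \mathfrak B_{\delta(\varepsilon)}\Big(\frac{z+w}2\Big)\subset B .$$

Then $E$ is reflexive [16, Remark 3.11]. Translating $B$, we assume that $\mathfrak B_\sigma\subset B\subset\mathfrak B_R$ with $0<\sigma\le R$.

**Definition 2.1** ([16]). The set $A$ satisfies the *support condition* with respect to $-B$, written $A\in\mathcal S(-B)$, if for all $a\in A$, $z\in B$ and $t\in(0,1)$

$$A\cap(a+tz-t\operatorname{int}B)=\emptyset\quad\Rightarrow\quad A\cap(a+z-\operatorname{int}B)=\emptyset .$$

**Definition 2.2.** A *splitting* of $A+B$ is a function $f:A+B\to A$, not necessarily continuous, such that $x-f(x)\in B$ for all $x\in A+B$.

**Definition 2.3.** A *hole* of $A$ is a connected component of $E\setminus A$ that contains no translate of $-\operatorname{int}B$. We denote by $\widehat A$ the union of $A$ and all its holes.

Let $\mu$ be the Minkowski functional of $B$. Put

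$$\varrho(x)=\inf_{a\in A}\mu(x-a),\qquad P(x)=\{a\in A\mid \mu(x-a)=\varrho(x)\}.$$

The functions $\mu$ and $\varrho$ are Lipschitz, and

$$\{\varrho<1\}\subset A+B,\qquad \overline{A+B}=\{\varrho\le1\}. \tag{1}$$

A sequence $\{a_n\}\subset A$ is *minimizing* for $x$ if $\mu(x-a_n)\to\varrho(x)$. We call $x$ *well posed* if all its minimizing sequences converge. In that case $P(x)$ is a singleton.

**Proposition 2.4** ([15, Theorem 2.5]; see [16, Lemma 3.7, Proposition 3.12]). *We have $A\in\mathcal S(-B)$ if and only if every $x$ with $0<\varrho(x)<1$ is well posed.*

**Proposition 2.5** ([16, Theorem 4.4]). *If $rA\in\mathcal S(-B)$ for some $r\in(0,1)$, then $A+B$ has a uniformly continuous splitting.*

If $z,w\in B$, $\|z-w\|\ge\varepsilon$ and $\theta\in(0,1)$, then $B$ contains the ball of radius $2\min\{\theta,1-\theta\}\delta(\varepsilon)$ about $\theta z+(1-\theta)w$. Hence, for fixed $\theta\in(0,1)$ and $z_n,w_n\in B$,

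$$\mu(\theta z_n+(1-\theta)w_n)\to1\quad\Rightarrow\quad\|z_n-w_n\|\to0. \tag{2}$$

**Lemma 2.6.** *Let $z,w,z'\in B$, $\|z-w\|\ge\varepsilon$, $0<s\le\frac12$ and $e\in E$. If $\|z'-z\|+\frac{\|e\|}{2s}<\delta(\varepsilon)$, then $z'+s(w-z)+e\in\operatorname{int}B$.*

**Proof.** We have

$$z'+s(w-z)+e=(1-2s)z'+2s\Big(\frac{z+w}2+z'-z+\frac e{2s}\Big),$$

and the point in the last parentheses belongs to $\operatorname{int}B$. □

The next lemma is standard.

**Lemma 2.7.** *If $A$ is weakly sequentially closed, then every minimizing sequence for a point $x$ has a subsequence converging to a point of $P(x)$. In particular, $A+B=\{\varrho\le1\}$ is closed.*

**Proof.** We may assume that $\varrho(x)>0$ and, by reflexivity, that the sequence $a_n$ converges weakly to some $a\in A$. Since $\mu$ is weakly lower semicontinuous, $a\in P(x)$. The points $z_n=(x-a_n)/\mu(x-a_n)$ converge weakly to $z=(x-a)/\varrho(x)$. So $\mu(\frac{z_n+z}2)\to1$, and (2) gives $a_n\to a$. □

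## 3. Main results

If $A+B$ has a uniformly continuous splitting $f$, then $A+B$ is closed. Indeed, if $x_n\in A+B$ and $x_n\to x$, then $f(x_n)$ converges to some $a\in A$, and $x-a\in B$. Thus the following theorem applies whenever the conclusion of Proposition 2.5 holds.

**Theorem 3.1.** *Suppose that $A+B$ is closed and has a continuous splitting. Then*

(i) *$\widehat A\in\mathcal S(-B)$;*

(ii) *every point of $\widehat A$ is the weak limit of a sequence in $A$.*

*In particular, $A\in\mathcal S(-B)$ if $A$ is weakly sequentially closed, or if $A$ is bounded and $E\setminus A$ is connected.*

**Theorem 3.2.** *Let $A$ be weakly sequentially closed. Then the following assertions are equivalent:*

(i) *$A+B$ has a continuous splitting;*

(ii) *$A\in\mathcal S(-B)$, and $P(x)$ is a singleton whenever $\varrho(x)=1$;*

(iii) *$P(x)$ is a singleton for every $x\in A+B$.*

Theorem 4.2 of [16] gives selections of the intersection operator on families of pairs $(A,C)$ with $rA\in\mathcal S(C)$. Applying Theorem 3.2 to a translate $B$ of $-C$, we obtain a converse.

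**Corollary 3.3.** *Let $A$ be weakly sequentially closed and let $C$ be a bounded uniformly convex body. If the intersection operator has a continuous selection on the family of all pairs $(A,C+x)$ with $A\cap(C+x)\neq\emptyset$, then $A\in\mathcal S(C)$.*

When all smaller sizes of $B$ are used, no assumption on the closed set $A$ is needed.

**Theorem 3.4.** *The following assertions are equivalent:*

(i) *$A\in\mathcal S(-B)$;*

(ii) *for every $t\in(0,1)$ the sum $A+tB$ has a uniformly continuous splitting;*

(iii) *for every $t\in(0,1)$ the sum $A+tB$ is closed and has a continuous splitting.*

For a bounded set $K$, let $\operatorname{rad}K$ be the infimum of the radii of balls containing $K$. The *jump* of a splitting $f$ of $X=A+B$ is

$$J(f)=\sup_{x\in X}\ \inf_{\eta>0}\ \operatorname{rad}f\big(X\cap\mathfrak B_\eta(x)\big).$$

It vanishes if and only if $f$ is continuous.

**Theorem 3.5.** *Let $E$ be a Hilbert space, $B=\mathfrak B_1$, and let $A$ be weakly sequentially closed. Then every splitting $f$ of $A+B$ satisfies*

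$$J(f)\ \ge\ \sup_{y\in A+B}\operatorname{rad}P(y). \tag{3}$$

*Equality holds for every selection $f$ of $P$ on $A+B$.*

The last two theorems show that holes really occur in Theorem 3.1, that no null sequence of sizes can be left out in Theorem 3.4, and that both theorems need the closedness of the sums.

**Theorem 3.6.** *Let $\dim E=\infty$, $s_k\in(0,1)$ and $s_k\to0$. There is a closed set $A$ that belongs to none of the classes $\mathcal S(-tB)$, $t>0$, although $A+tB$ has a Lipschitz splitting for every $t>0$ outside $\{s_k\mid k\in\mathbb N\}$.*

**Theorem 3.7.** *In $E=L_2[-1,1]$ consider the closed cone*

$$A=\Big\{u\ \Big|\ \int_{-1}^1 s\,u(s)^2\,ds\ge0\Big\}.$$

*Its complement is connected and contains balls of all radii. For every $t>0$ the sum $A+\mathfrak B_t$ has a continuous splitting, but $A\notin\mathcal S(\mathfrak B_t)$.*

## 4. Proof of Theorem 3.1

We first show that a continuous splitting makes the level set $\{\varrho=1\}$ well posed. Then we carry this information from that level down to $A$.

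**Lemma 4.1.** *Let a splitting $f$ be continuous at a point $x\in A+B$ with $\varrho(x)=1$. Then every minimizing sequence for $x$ converges to $f(x)$.*

**Proof.** Let $\{a_n\}$ be minimizing. Put

$$z=x-f(x),\qquad w_n=\frac{x-a_n}{\mu(x-a_n)},\qquad e_n=x-a_n-w_n .$$

Then $e_n\to0$, and it suffices to prove that $w_n\to z$. Otherwise we may assume that $\|w_n-z\|\ge\varepsilon>0$ for all $n$. Let $s_n=\sqrt{\|e_n\|}+\frac1n$. For large $n$ the points

$$x_n=a_n+(1-s_n)w_n+s_nz=x-e_n+s_n(z-w_n)$$

belong to $A+B$, and $x_n\to x$. So the points $z_n=x_n-f(x_n)\in B$ converge to $z$. Since $\|e_n\|/s_n\to0$, Lemma 2.6 gives

$$x-f(x_n)=z_n+s_n(w_n-z)+e_n\in\operatorname{int}B$$

for large $n$. This contradicts $\varrho(x)=1$. □

**Lemma 4.2.** *Let $x$ be well posed, $\varrho(x)=1$, $P(x)=\{a\}$ and $z=x-a$. If $w\in B$ and $w\ne z$, then $\varrho(x+s(z-w))\ge1$ for all small $s>0$.*

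**Proof.** Otherwise there are $s_n\downarrow0$ and $a_n\in A$ with $z_n:=x+s_n(z-w)-a_n\in B$. The sequence $\{a_n\}$ is minimizing for $x$, so $z_n\to z$. By Lemma 2.6, $x-a_n=z_n+s_n(w-z)\in\operatorname{int}B$ for large $n$, a contradiction. □

Consider the closed set

$$F=\{\varrho\ge1\}=\{x\mid A\cap(x-\operatorname{int}B)=\emptyset\}$$

and, if $F\neq\emptyset$, the Lipschitz function $\tau(y)=\inf_{x\in F}\mu(x-y)$.

**Lemma 4.3.** *Suppose that $F\ne\emptyset$ and that all points of $\{\varrho=1\}$ are well posed. If $0<\tau(y)<1$, then $\varrho(y)+\tau(y)=1$.*

**Proof.** For $x\in F$ and $a\in A$ we have $1\le\mu(x-a)\le\mu(x-y)+\mu(y-a)$. Thus $\varrho(y)+\tau(y)\ge1$.

By Ekeland's principle [11] there are $x_n\in F$ such that $\tau_n:=\mu(x_n-y)\to\tau(y)$ and

$$\mu(x-y)\ge\tau_n-\tfrac1n\|x-x_n\|,\qquad\forall x\in F. \tag{4}$$

Put $w_n=(x_n-y)/\tau_n$ and let $n>R$. Then $\varrho(x_n)=1$. Indeed, otherwise $x_n-sw_n\in F$ for small $s>0$, and (4) gives $s\le sR/n$. Write $P(x_n)=\{a_n\}$ and $z_n=x_n-a_n$. We claim that

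$$\mu\Big(\frac{z_n+w_n}2\Big)\ge1-\frac Rn. \tag{5}$$

This is clear if $z_n=w_n$. If not, then $x=x_n+s(z_n-w_n)\in F$ for some $s\in(0,\tau_n/2)$ by Lemma 4.2. Since $x-y=(\tau_n-2s)w_n+s(z_n+w_n)$, inequality (4) yields

$$\tau_n-\frac{2Rs}n\le\tau_n-2s+2s\,\mu\Big(\frac{z_n+w_n}2\Big),$$

which is (5). By (2), $z_n-w_n\to0$. Therefore

$$\varrho(y)\le\mu(y-a_n)=\mu(z_n-\tau_nw_n)\to1-\tau(y).\qquad\square$$

**Lemma 4.4.** *If all points of $\{\varrho=1\}$ are well posed, then $\widehat A=E\setminus(F-\operatorname{int}B)$ and $\widehat A\in\mathcal S(-B)$.*

**Proof.** If $F=\emptyset$, then $\widehat A=E$ and there is nothing to prove. Otherwise put $U=F-\operatorname{int}B=\{\tau<1\}$. This open set is the union of all translates of $-\operatorname{int}B$ that miss $A$.

A point $y\in\partial U$ has $\tau(y)=1$ and is a limit of points with $0<\tau<1$. Lemma 4.3 gives $\varrho(y)=0$, so $y\in A$. Hence $U$ is both open and closed in $E\setminus A$. It follows that $U$ is the union of those components of $E\setminus A$ that contain a translate of $-\operatorname{int}B$. Thus $\widehat A=E\setminus U$, and this set is closed.

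Now let $a\in\widehat A$, $z\in B$, $t\in(0,1)$ and $y=a+tz$ satisfy $\widehat A\cap(y-t\operatorname{int}B)=\emptyset$. Then $y\in U$ and $\varrho(y)\ge t$. Since $\tau(a)\ge1$, we have $\tau(y)\ge1-t>0$. By Lemma 4.3, $\tau(y)=1-\varrho(y)\le1-t$. So $\tau(y)=1-t$.

Choose $x_n=y+\tau_nw_n\in F$ with $w_n\in B$ and $\tau_n\to1-t$. We have

$$1\le\tau(a)\le\mu(x_n-a)=\mu(tz+\tau_nw_n),$$

so $w_n\to z$ by (2). Hence $a+z=\lim x_n\in F$. This means that $a+z-\operatorname{int}B$ lies in $U$ and misses $\widehat A$. □

**Lemma 4.5.** *Let $f$ be a continuous splitting and let $y+B\subset A+B$. Then $y$ is the weak limit of a sequence in $A$.*

**Proof.** Put $A_0=A\cap\mathfrak B_{2R}(y)$. In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set. So, if the assertion fails, there is a continuous linear map $T:E\to\mathbb R^k$ with

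$$|T(y-a)|\ge1,\qquad\forall a\in A_0. \tag{6}$$

The set $K=T(B)$ is compact and convex. Cover it by open unit balls with centers $Tb_1,\dots,Tb_m$, where $b_i\in B$. Let $\{\varphi_i\}$ be a subordinate partition of unity on $K$, and put $b(u)=\sum_i\varphi_i(u)b_i$. Then $b:K\to B$ is continuous and $|Tb(u)-u|<1$.

The point $a(u)=f(y+b(u))$ belongs to $A_0$, and $y+b(u)-a(u)\in B$. By Brouwer's theorem the map $u\mapsto T(y+b(u)-a(u))$ has a fixed point $u\in K$. There $|T(y-a(u))|=|u-Tb(u)|<1$, contrary to (6). □

**Proof of Theorem 3.1.** By (1), $A+B=\{\varrho\le1\}$. Lemmas 4.1 and 4.4 give (i). Let $y\in\widehat A$. By Lemma 4.4 the set $y+\operatorname{int}B$ misses $F$. Hence $y+B\subset\{\varrho\le1\}=A+B$, and Lemma 4.5 gives (ii). Finally, $\widehat A=A$ in both special cases: in the first by (ii), and in the second by Definition 2.3. □

## 5. Proofs of Theorems 3.2, 3.4

**Proof of Theorem 3.2.** (i) ⇒ (ii). The sum $A+B$ is closed by Lemma 2.7. Apply Theorem 3.1 and Lemma 4.1.

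(ii) ⇒ (iii). This follows from Proposition 2.4, since $P(x)=\{x\}$ for $x\in A$.

(iii) ⇒ (i). Define a splitting by $P(x)=\{f(x)\}$. If $x_n\to x$ in $A+B$, then $\{f(x_n)\}$ is minimizing for $x$. By Lemma 2.7 each of its subsequences has a further subsequence converging to $f(x)$. So $f$ is continuous. □

**Proof of Theorem 3.4.** (i) ⇒ (ii). By scaling, $tA\in\mathcal S(-tB)$. Apply Proposition 2.5 to the body $tB$ with $r=t$.

(ii) ⇒ (iii). This was noted before Theorem 3.1.

(iii) ⇒ (i). Let $t=\varrho(x)\in(0,1)$. Since $A+tB$ is closed, it contains $x$. Lemma 4.1, applied to $tB$, shows that $x$ is well posed. Proposition 2.4 completes the proof. □

## 6. The least jump of a splitting

In this section the assumptions of Theorem 3.5 are in force. Thus $\varrho$ is the usual distance to $A$ and $X=A+B=\{\varrho\le1\}$. Let $f$ be an arbitrary splitting.

**Lemma 6.1.** *If $\varrho(y)=1$, then $\operatorname{rad}P(y)\le J(f)$.*

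**Proof.** We may assume that $y=0$ and, since $\operatorname{rad}P(0)\le1$, that $J(f)<1$. Let $K$ be the set of limits of convergent sequences $f(x_n)$ with $x_n\in X$, $x_n\to0$. Then $K\subset P(0)$ and $\operatorname{rad}K\le J(f)$. Fix $\kappa\in(J(f),1)$ and $c\in E$ with $K\subset\mathfrak B_\kappa(c)$. It suffices to show that $P(0)\subset\mathfrak B_\kappa(c)$.

Suppose that $a\in P(0)$ and $\|a-c\|>\kappa$. Put $\alpha=\frac12(1+\|c\|^2-\kappa^2)>0$. All points of $P(0)$ are unit vectors, so

$$\langle c,a\rangle<\alpha\le\langle c,k\rangle,\qquad\forall k\in K.$$

Hence the vector $v=\alpha a-c$ satisfies $\langle v,a\rangle>0$ and

$$\langle v,k\rangle\le\alpha(\langle a,k\rangle-1)<0,\qquad\forall k\in K. \tag{7}$$

For small $s>0$ we have $\|sv-a\|<1$, so $sv\in X$. The inequalities $\|f(sv)-sv\|\le1\le\|f(sv)\|$ imply $\langle v,f(sv)\rangle\ge0$. For $s_n\downarrow0$ the sequence $f(s_nv)$ is minimizing for $0$. By Lemma 2.7 it has a limit point $k\in K$, and $\langle v,k\rangle\ge0$. This contradicts (7). □

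**Lemma 6.2.** *If $\varrho(y)<1$, then $\operatorname{rad}P(y)\le J(f)$.*

**Proof.** Let $y=0$, $d=\varrho(0)$ and $\varepsilon>0$. The set $A_0=A\cap\mathfrak B_2$ is weakly compact. It is covered by the upward directed family of weakly open sets $\{a\mid\|Ta\|^2>d^2-\varepsilon\}$, where $T$ runs over the orthogonal projections of finite rank. Fix a $T$ for which this set contains $A_0$, and put $D=\mathfrak B_1\cap T(E)$.

For $x\in D\cap X$, let $K(x)$ be the set of limits of convergent sequences $Tf(x_n)$ with $x_n\in D\cap X$, $x_n\to x$. The multifunction $K$ has nonempty values and compact graph. Moreover,

$$\operatorname{rad}K(x)\le J(f),\qquad\|k-x\|\le1,\qquad\|k\|^2\ge d^2-\varepsilon,\qquad\forall k\in K(x). \tag{8}$$

For $x\in D$ define

$$\Phi(x)=\begin{cases}x-\operatorname{conv}K(x),&\varrho(x)<1,\\ \{\theta(x-m)\mid\theta\in[0,1],\ m\in\operatorname{conv}K(x)\},&\varrho(x)=1,\\ \{0\},&\varrho(x)>1.\end{cases}$$

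The values of $\Phi$ are nonempty convex subsets of $D$, and its graph is closed. By Kakutani's theorem there is $x\in\Phi(x)$. The case $\varrho(x)>1$ is impossible, as it would give $x=0$. Thus

$$(1-\theta)x+\theta m=0 \tag{9}$$

for some $m\in\operatorname{conv}K(x)$ and $\theta\in[0,1]$, where $\theta=1$ or $\varrho(x)=1$. If $\varrho(x)=1$, then $1-d\le\|x\|=\theta\|x-m\|\le\theta$. So $\theta\ge1-d$ in both cases.

Write $m$ as a convex combination $\sum\lambda_ik_i$ of points of $K(x)$. For every $c\in E$ we have $\sum\lambda_i\|k_i-m\|^2\le\sum\lambda_i\|k_i-c\|^2$. Hence some $k\in K(x)$ satisfies $\|k-m\|\le\operatorname{rad}K(x)\le J(f)$.

Let $a\in P(0)$. By (9), the expression $(1-\theta)\|u-x\|^2+\theta\|u-m\|^2-\|u\|^2$ does not depend on $u$. Comparing $u=a$ with $u=k$, we get

$$\theta\big(\|a-m\|^2-\|k-m\|^2\big)=\|a\|^2-\|k\|^2+(1-\theta)\big(\|k-x\|^2-\|a-x\|^2\big).$$

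By (8), $\|a\|^2-\|k\|^2\le\varepsilon$. The last term is nonpositive, because either $\theta=1$ or $\|a-x\|\ge1\ge\|k-x\|$. Consequently,

$$\|a-m\|^2\le J(f)^2+\frac\varepsilon{1-d},\qquad\forall a\in P(0).$$

Since $\varepsilon$ is arbitrary, the lemma follows. □

**Proof of Theorem 3.5.** Lemmas 6.1 and 6.2 give (3). Let $f$ be a selection of $P$ on $X$, and let $x\in X$, $\varepsilon>0$. By Lemma 2.7, $f(X\cap\mathfrak B_\eta(x))\subset P(x)+\mathfrak B_\varepsilon$ for small $\eta$. This gives the opposite inequality. □

## 7. Proofs of Theorems 3.6, 3.7

**Proof of Theorem 3.6.** Benyamini and Sternfeld [5] proved that the unit sphere of an infinite dimensional normed space is a Lipschitz retract of the unit ball. The radial map between $B$ and $\mathfrak B_1$ is bi-Lipschitz. So there is a Lipschitz map $\pi:E\to\partial B$ with $\pi(v)=v/\mu(v)$ whenever $\mu(v)\ge1$.

Take points $c_k$ at mutual distances at least $2R+1$, and put

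$$H_k=c_k-s_k\operatorname{int}B,\qquad A=E\setminus\bigcup_kH_k .$$

If $\mu(v)\le s_k$, the sublinearity of $\mu$ gives

$$\varrho(c_k-v)=s_k-\mu(v). \tag{10}$$

The point $c_k$ has $\varrho(c_k)=s_k$ and $P(c_k)=\partial H_k$. Since $s_k\to0$, Proposition 2.4 applied to $tB$ shows that $A\notin\mathcal S(-tB)$ for every $t>0$.

Let $t>0$ differ from all $s_k$. Put $M=R/\sigma\ge1$ and choose $\varepsilon\in(0,1)$ with $M\varepsilon s_k\le|t-s_k|$ for all $k$. Define $f:E\to A$ by

$$f(x)=x\quad(x\in A),\qquad f(c_k-v)=c_k-s_k\,\pi\Big(\frac v{\varepsilon s_k}\Big)\quad(\mu(v)\le s_k).$$

The formulas agree on $\partial H_k$, and the Lipschitz constants of $f$ on the sets $\overline{H_k}$ are bounded. Cutting a segment where it leaves the holes containing its endpoints, we see that $f$ is Lipschitz on $E$.

It remains to check that $\mu(x-f(x))\le t$ for $x=c_k-v\in H_k\cap(A+tB)$. If $\mu(v)\ge\varepsilon s_k$, then $\mu(x-f(x))=s_k-\mu(v)=\varrho(x)\le t$. If $\mu(v)<\varepsilon s_k$, then $t>s_k-\varepsilon s_k$ by (10). The choice of $\varepsilon$ then forces $t\ge s_k+M\varepsilon s_k$, and

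$$\mu(x-f(x))\le s_k+\mu(-v)\le s_k+M\varepsilon s_k\le t.\qquad\square$$

In the rest of this section $E$ and $A$ are as in Theorem 3.7, $\varrho$ is the usual distance to $A$, and $Q(u)=\int_{-1}^1s\,u(s)^2ds$. For $\gamma\in(0,1)$ let $\chi_\gamma$ be the indicator function of $[\gamma,1]$, and put

$$\omega(x,\gamma)=64\,\|x\|\,\|\chi_\gamma x\|+8(1-\gamma)\|x\|^2 .$$

This function is continuous in $x$, nonincreasing in $\gamma$, and tends to $0$ as $\gamma\to1$. The next construction adapts the correction used in the "hard case" of the trust region problem [18].

**Lemma 7.1.** (a) *There is a continuous map $g:E\times(0,1)\to A$ such that $\|g(x,\gamma)-x\|^2\le\varrho(x)^2+\omega(x,\gamma)$.*

(b) *Every point $x$ with $P(x)\ne\emptyset$ is well posed.*

**Proof.** (a) For $x\ne0$ and $\lambda\in[0,1)$ put $a_\lambda(s)=x(s)/(1-\lambda s)$. Completing the square gives

$$\|u-x\|^2-\lambda Q(u)=D_\lambda+\int_{-1}^1(1-\lambda s)(u-a_\lambda)^2ds,\qquad\forall u\in E, \tag{11}$$

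where $D_\lambda$ does not depend on $u$. Taking $u\in A$, we get $D_\lambda\le\varrho(x)^2$.

The function $\lambda\mapsto Q(a_\lambda)$ has derivative $2\int s^2x^2(1-\lambda s)^{-3}ds>0$. Hence $|Q(a_\lambda)|$ has a unique minimizer $\lambda\in[0,\gamma]$, which depends continuously on $(x,\gamma)$. For this $\lambda$ write $a=a_\lambda$. We have $\lambda=0$ if $Q(a)>0$, and $\lambda=\gamma$ if $Q(a)<0$. In particular $\langle x,a\rangle=\|a\|^2-\lambda Q(a)\ge\|a\|^2$, so $\|a\|\le\|x\|$. Put

$$e=\frac{\chi_\gamma}{\sqrt{1-\gamma}},\qquad q=Q(e)=\frac{1+\gamma}2,\qquad\beta=\int_{-1}^1s\,a\,e\,ds,\qquad m=\max\{0,-Q(a)\},$$

$$\theta=\frac{\sqrt{\beta^2+qm}-\beta}q,\qquad g=g(x,\gamma)=a+\theta e .$$

Since $q\theta^2+2\beta\theta=m$, we have $Q(g)=\max\{Q(a),0\}$. Thus $g\in A$ and $\lambda Q(g)=0$. By (11),

$$\|g-x\|^2=D_\lambda+\theta^2(1-\lambda q).$$

From $q\ge\lambda$ and $q\ge\frac12$ we get $1-\lambda q\le2(1-\lambda)$ and $\theta^2\le32\beta^2+4m$. Furthermore,

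$$|\beta|\le\|\chi_\gamma a\|\le\min\Big\{\|x\|,\frac{\|\chi_\gamma x\|}{1-\lambda}\Big\},\qquad m\le\|x\|^2,\qquad(1-\lambda)m=(1-\gamma)m .$$

Therefore

$$\|g-x\|^2\le D_\lambda+\omega(x,\gamma), \tag{12}$$

which implies the required estimate. The map $g$ is continuous for $x\ne0$, and $\|g\|\le7\|x\|$. So it extends continuously by $g(0,\gamma)=0$.

(b) We may assume that $x\ne0$. Let $a^*\in P(x)$, and define a norm by $|u|_*^2=\int(1-|s|)u^2ds$. By (12), $D_\lambda\ge\varrho(x)^2-\omega(x,\gamma)$. So (11) gives

$$|u-a|_*^2\le\|u-x\|^2-\varrho(x)^2+\omega(x,\gamma),\qquad\forall u\in A.$$

Apply this to $u$ and to $a^*$, use the triangle inequality, and let $\gamma\to1$. We obtain $|u-a^*|_*^2\le\|u-x\|^2-\varrho(x)^2$ for all $u\in A$.

Thus a minimizing sequence $\{u_n\}$ converges to $a^*$ in the norm $|\cdot|_*$. Being bounded in $E$, it converges to $a^*$ weakly. Since $\|u_n-x\|\to\|a^*-x\|$, it converges in $E$. □

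**Proof of Theorem 3.7.** The complement $\{Q<0\}$ is a nonempty open cone, so it contains balls of all radii. Scaling down the restriction of a function to $[0,1]$ joins any of its points, within the complement, to the connected set $L_2[-1,0]\setminus\{0\}$. Hence the complement is connected.

Fix $t>0$ and let $\Omega=\{\varrho<t\}$. For $x\in\Omega$, the numbers $\gamma$ with $\omega(x,\gamma)<t^2-\varrho(x)^2$ form a nonempty interval, and each of them is admissible also near $x$. A partition of unity gives a continuous admissible function $\gamma:\Omega\to(0,1)$. Put $f(x)=g(x,\gamma(x))$ on $\Omega$.

Every other point $x\in A+\mathfrak B_t$ has $\varrho(x)=t$ and $P(x)\ne\emptyset$. It is well posed by Lemma 7.1(b), and we let $f(x)$ be its nearest point. If $x_n\to x$ in $A+\mathfrak B_t$, then $\{f(x_n)\}$ is minimizing for $x$ and so converges to $f(x)$. Thus $f$ is a continuous splitting.

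Suppose that $A\in\mathcal S(\mathfrak B_t)$ for some $t>0$. Since $A$ is a cone, this then holds for all $t>0$. By (11) with $\lambda=\frac12$, the constant function $1$ is a nearest point in $A$ to $x(s)=1-s/2$. By the support condition, $A$ misses every open ball whose boundary passes through $1$ and whose center lies on the ray from $1$ through $x$. The union of these balls is the half-space $\{u\mid\int s\,u\,ds<0\}$. But the negative of the indicator function of $[0,1]$ belongs both to this half-space and to $A$, a contradiction. □

## 8. The borderline case and bodies with flat faces

**Remark 8.1.** Condition (ii) of Theorem 3.2 lies strictly between the assumption of Proposition 2.5 and the inclusion $A\in\mathcal S(-B)$. Let $B$ be the Euclidean unit disc.

A pair of points at distance 2 belongs to $\mathcal S(-B)$. Its midpoint has two nearest points, so there is no continuous splitting.

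For the parabola $A=\{(s,s^2/2)\mid s\in\mathbb R\}$, the points with more than one nearest point are $(0,h)$ with $h>1$. Their distance to $A$ is $\sqrt{2h-1}$. So $A+B$ has a continuous splitting, while $rA\notin\mathcal S(-B)$ for all $r\in(0,1)$.

**Remark 8.2.** The converse theorems fail for general convex bodies, even in the plane. Let $B=[-1,1]^2$ and $A=\{a\in\mathbb R^2\mid\min\{a_1,a_2\}\le0\}$. The map

$$f(x)=x-\max\{0,\min\{x_1,x_2\}\}\,(1,1)$$

is a Lipschitz splitting of $A+tB$ for every $t>0$. However, the implication in Definition 2.1 fails for $a=(\frac12,0)$, $z=(0,1)$ and $t=\frac12$.
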